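# Size, Consistency and Limit Laws of the Long-Horizon Predictability Test in Pure-Jump Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsieh, Hurvich, and Soulier (2022) test for long-horizon return predictability using the sample correlation between future returns and past realized variance. Their central limit theorem covers the null hypothesis and horizons $H=T^\kappa$ with $\kappa<1/3$, and its proof uses eight moments of the price shocks. We treat every horizon with $H\to\infty$ and $H/T\to0$, under both hypotheses. Under the null, the limit is $N(0,2/3)$ for every shock distribution with finite variance. Under long memory, we give a necessary and sufficient condition for the test to be consistent. Heavy tails can violate it, even when $\kappa<1/3$. With eight moments, we obtain the limit law of the sample correlation for every memory parameter $d\in(0,1/2)$. The rate of convergence changes at $\kappa=\min\{2d/(1+4d),1/4\}$.

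## 1 Introduction

Since Fama and French (1988), much of the evidence that returns are predictable has come from regressions with overlapping long-horizon returns. Valkanov (2003) showed that the usual statistics have nonstandard limits when the horizon $H$ is proportional to the sample size $T$. Bandi and Perron (2008) found past realized variance to be a strong long-horizon predictor. Sizova (2013) connected such findings to long memory in the predictor, again with $H$ proportional to $T$.

Hsieh, Hurvich, and Soulier (2022), henceforth HHS, derived both returns and realized variance from a transaction-level model of the type introduced by Cao, Hurvich, and Soulier (2017). They showed that the population correlation between future returns and past realized variance tends to $2^{2d}-1$, where $d$ is the memory parameter. Their main inferential result is that a modified sample correlation is asymptotically normal when $d=0$ and $H=T^\kappa$ with $\kappa<1/3$. They studied larger $\kappa$, and the sample correlation under $d>0$, by simulation.

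Related statistics have received more attention. Chen and Deo (2006) proved asymptotic normality of the variance ratio for $H=o(T)$ under moment assumptions. Kim and Meddahi (2020) reported evidence that realized variance may have infinite variance, and showed that autoregressive slope estimates can then have random limits. For long-memory linear processes at fixed lags, Hosking (1996) found that sample autocorrelations have Gaussian limits if $d\le1/4$ and modified Rosenblatt limits if $d>1/4$. Clausel, Roueff, Taqqu, and Tudor (2013) showed that the limit of the wavelet scalogram of a nonlinear function of a Gaussian process can depend on how fast the scale grows.

We obtain three results in the model of HHS, each for all $H\to\infty$ with $H=o(T)$. First, the null limit is $N(0,2/3)$ as soon as the shocks have finite variance. Realized variance may then have infinite variance, and it need not lie in any domain of attraction. Second, we determine exactly when the test is consistent. Third, we find the limit law under long memory. It contains a term of the kind found by Hosking, and a second term, caused by the random average level of trading activity, which dominates when the horizon grows slowly.

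Section 2 recalls the model and Section 3 studies the population correlation. Section 4 states the three theorems. Section 5 compares them with HHS, and Section 6 concludes. All proofs are in the Appendix.

## 2 The Model

### 2.1 Transaction times

Let $B$ be a standard fractional Brownian motion with Hurst index $d+\frac12$, where $0\le d<\frac12$. Fix $c>0$ and put $Z(x)=B(cx)-B(cx-1)$. The autocovariance of $Z$ is $\gamma_Z(x)=\gamma(cx)$, where
$$\gamma(x)=\tfrac12\left(|x+1|^{2d+1}-2|x|^{2d+1}+|x-1|^{2d+1}\right)\in[0,1].$$
If $d>0$, then $\gamma(x)=d(2d+1)x^{2d-1}+O(x^{2d-3})$ as $x\to\infty$.

Given $B$, transactions form a Poisson process $N$ with intensity $\lambda\exp(Z(x))$, where $\lambda>0$. We write $\Delta N_t$ for the number of transactions on day $t$, that is, in $(t-1,t]$. These counts have moments of all orders.

### 2.2 Prices and returns

Transaction $l$ moves the log price by the mark $\mu+e_l$, where $\mu>0$. The shocks $e_l$ are i.i.d. copies of a variable $e$ and are independent of $(B,N)$. **Unless more is stated, we assume only that $Ee=0$ and $Ee^2<\infty$.** The return $r_t$ is the sum of the marks on day $t$. Put
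$$u=\lambda\exp(\tfrac12),\qquad \Lambda_t=\int_{t-1}^t\exp(Z(x)-\tfrac12)\,dx,\qquad \omega_j=E\Lambda_0^j,\qquad \mu_j=E(\mu+e)^j .$$
Given $B$, the returns are independent compound Poisson variables, and
$$E[r_t|B]=\mu u\Lambda_t,\qquad E[r_t^2|B]=\mu_2u\Lambda_t+\mu^2u^2\Lambda_t^2. \tag{2.1}$$
We will use the constants
$$a=\mu u,\qquad b=\mu_2u+2\omega_2\mu^2u^2,\qquad p=2\omega_2\mu^2u^2/b\in(0,1).$$

If $d=0$, the daily data are $h$-dependent with $h=\lceil1/c\rceil$. We then put $A_1=\sum_{t\in\mathbb Z}\operatorname{cov}(r_0,r_t)$ and, if $Ee^4<\infty$, $A_2=\sum_{t\in\mathbb Z}\operatorname{cov}(r_0^2,r_t^2)$. Both are positive, since they are at least $E\operatorname{var}(r_0|B)$ and $E\operatorname{var}(r_0^2|B)$ respectively.

## 3 Return Predictability

We observe $T$ months of $m$ days each, and the horizon is $H$ months. Throughout, $H\to\infty$ and $H/T\to0$. Write
$$n=mT,\qquad K=mH,\qquad \tau=T/H,\qquad \mathcal K=\{H+1,\dots,T-H\},\qquad M=T-2H .$$
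Fix a number $g\ge0$ of skipped days. The future return and the past realized variance at month $k$ are
$$R_k=\sum_{t\in I_k^+}r_t,\qquad V_k=\sum_{t\in I_k^-}r_t^2,\qquad I_k^+=(km+g,\,km+K],\quad I_k^-=(km-K,\,km].$$
For sequences indexed by $\mathcal K$, let $\bar x$ be the sample mean, $\hat C(x,y)=M^{-1}\sum_{k\in\mathcal K}(x_k-\bar x)(y_k-\bar y)$ and $S(x)=\hat C(x,x)^{1/2}$. With $0/0=0$, the sample correlation is
$$\hat\rho=\frac{\hat C(R,V)}{S(R)S(V)} .$$
The choice $g=0$ gives the ordinary statistic. The modified statistic of HHS has $g\ge h$.

If $Ee^4<\infty$, let $\rho_H=\operatorname{corr}(R_k,V_k)$. Its limit is $\rho=\gamma(1)=2^{2d}-1$. We need the rate of convergence, and also the sensitivity $\dot\rho_H=\lambda\,\partial\rho_H/\partial\lambda$ to the level of trading. Define two rates:

| | $0<d<1/4$ | $d=1/4$ | $1/4<d<1/2$ |
|---|---|---|---|
| $\ell_K$ | $K^{-2d}$ | $K^{-1/2}\log K$ | $K^{2d-1}$ |
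| $v_T$ | $\tau^{-1/2}$ | $(\tau^{-1}\log\tau)^{1/2}$ | $\tau^{2d-1}$ |

**Proposition 3.1.** *Let $d>0$ and $Ee^4<\infty$. Then $\rho_H=\rho+O(\ell_K)$, and $\dot\rho_H/\ell_K$ converges to a constant $\beta$.*

*(i) If $d<1/4$, then $\beta$ is given by (A.4). With the other parameters fixed, it vanishes for at most finitely many $\lambda$.*

*(ii) If $d=1/4$, then $\beta=-\frac9{64}c^{-1/2}\rho\,p(1-p^2)<0$.*

*(iii) If $d>1/4$, then*
$$\beta=-\frac{d(2d+1)^2c^{2d-1}}{4(4d-1)}\,p(1-p)\left\{(1+p)\rho-(2^{4d-1}-1)\right\}<0 .$$

## 4 Statistical Inference on Return Predictability

The test of $d=0$ against $d>0$ rejects for large values of $\sqrt\tau\,\hat\rho$. We begin with its size.

**Theorem 4.1.** *Let $d=0$.*

*(i) If $g\ge h$, or if $H^3/T\to\infty$, then $\sqrt\tau\,\hat\rho\Rightarrow N(0,2/3)$.*

*(ii) Let $g<h$, $Ee^4<\infty$ and $T/H^3\to\theta\in[0,\infty]$. Then $\Gamma=\sum_{t=g+1}^h(t-g)\operatorname{cov}(r_t,r_0^2)$ is positive. If $\theta<\infty$,*
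$$\sqrt\tau\,\hat\rho\Rightarrow N\left(\frac{\sqrt\theta\,\Gamma}{m\sqrt{A_1A_2}},\ \frac23\right).$$
*If $\theta=\infty$, then $\sqrt\tau\,\hat\rho\to+\infty$ in probability.*

The condition $H/T\to0$ cannot be dropped, because $|\sqrt\tau\,\hat\rho|\le\sqrt\tau$.

To describe the power, put
$$\Delta_T=T\,E\min\left\{1,\ \frac{e^4H^{1-2d}}{T^2}\right\},\qquad \varsigma_d^2=\int_0^1\!\!\int_0^1\gamma(x-y)\,dx\,dy=\frac{2^{2d+3}-4}{(2d+2)(2d+3)} .$$
Note that $\varsigma_0^2=2/3$ and $\varsigma_d\le1$.

**Theorem 4.2.** *Let $d>0$ and fix any critical value $z\in\mathbb R$.*

*(i) $P(\sqrt\tau\,\hat\rho>z)\to1$ if and only if $\Delta_T\to0$.*

*(ii) If $\Delta_T\to\infty$, then $\sqrt\tau\,\hat\rho\Rightarrow N(0,\varsigma_d^2)$.*

*(iii) If $Ee^4<\infty$, then $\Delta_T\to0$ and $\hat\rho\to2^{2d}-1$ in probability.*

**Remark 4.3.** Suppose that $P(|e|>x)\asymp x^{-\alpha}$ with $2<\alpha<4$, and that $H\sim T^\kappa$. Then $\Delta_T\asymp T\,(TH^{d-1/2})^{-\alpha/2}$. The test is therefore consistent exactly when
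$$\kappa<\frac{2(\alpha-2)}{\alpha(1-2d)} .$$
Above this threshold, the limiting power of the 5% test is less than 9%. For $\alpha=2.2$ and $d=0.1$ the threshold is about $0.227$, so the test with $\kappa=0.3$ is inconsistent.

For the limit law under long memory, we define a pair $(\eta,\Xi)$. If $d\le1/4$, its components are independent centered normal variables with $\operatorname{var}\eta=1$ and
$$\operatorname{var}\Xi=\begin{cases}\int_0^\infty\{\gamma(x+1)+\gamma(x-1)-2\rho\gamma(x)\}^2dx,&d<1/4,\\[2pt] \frac9{16}(1-\rho)^2,&d=1/4.\end{cases}$$
If $d>1/4$, let $\eta=B(1)$ and $\Xi=(1-\rho)\{\mathcal R-B(1)^2\}$. Here $\mathcal R$ is the Rosenblatt variable given by the $L^2$ limit
$$\mathcal R=\lim_{j\to\infty}\ j\sum_{i=1}^j\left\{\big(B(\tfrac ij)-B(\tfrac{i-1}j)\big)^2-j^{-2d-1}\right\}. \tag{4.1}$$

**Theorem 4.4.** *Let $d>0$ and $Ee^8<\infty$, and put $w_T=\ell_K(cn)^{d-1/2}$. There are random variables $(\eta_T,\Xi_T)\Rightarrow(\eta,\Xi)$ such that*
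$$\hat\rho-\rho_H=(\beta+o(1))\,w_T\,\eta_T+v_T\,\Xi_T .$$

Comparing $w_T$ with $v_T$ gives the following.

**Corollary 4.5.** *In Theorem 4.4, let $H\sim T^\kappa$ with $0<\kappa<1$, and put $\kappa^*=\min\{2d/(1+4d),1/4\}$.*

*(i) If $\kappa>\kappa^*$, then $(\hat\rho-\rho_H)/v_T\Rightarrow\Xi$.*

*(ii) If $\kappa<\kappa^*$, or if $\kappa=d=1/4$, then $(\hat\rho-\rho_H)/w_T\Rightarrow N(0,\beta^2)$.*

*(iii) If $\kappa=\kappa^*$ and $d\ne1/4$, then $(\hat\rho-\rho_H)/v_T\Rightarrow\Xi+\beta\,m^{-\min(2d,1-2d)}(cm)^{d-1/2}\eta$.*

**Remark 4.6.** The first term in Theorem 4.4 arises as follows. Over the sample, $Z$ has an average of order $T^{d-1/2}$, which acts like a random change in $\log\lambda$. The limit $\rho$ does not depend on $\lambda$, but $\rho_H$ does. By Proposition 3.1, $\rho_H$ may be replaced by $\rho$ in Corollary 4.5 when $\kappa>\max\{1/(1+4d),1/2\}$.

## 5 Comparison with Hsieh, Hurvich, and Soulier (2022)

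Theorem 4.1 of HHS is the case $g\ge h$, $H=T^\kappa$, $\kappa<1/3$ of our Theorem 4.1(i). Their limiting variance is written in terms of model covariances, but it simplifies to $2/3$, so nothing needs to be estimated. Their simulations agree with this value beyond $\kappa=1/3$. For $T=4194$ and $\kappa=1/2$ they report a variance of $0.01026$, while $2/(3\tau)=0.01029$. Theorem 4.1(ii) proves the divergence of the ordinary statistic suggested in their Remark 4.3. By part (i), that statistic is valid for $\kappa>1/3$, where $h$ need not be known.

Their proof bounds the fourth moment of the product of the centered return and the centered realized variance, which requires $Ee^8<\infty$. With enough moments, the range of $\kappa$ can be extended simply by using a sharper central limit theorem for dependent arrays, as in Lemma A.3. The substantial part of Theorem 4.1 is the case $Ee^4=\infty$, in which a few transactions may dominate $S(V)$.

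HHS describe their test as consistent, but they prove no result about the sample correlation under $d>0$. Theorem 4.2 confirms consistency when $Ee^4<\infty$. It also shows that finite variance, which is all their model assumes, is not enough. Theorem 4.4 has no counterpart in their paper.

The limits under $d>0$ can be approached slowly when the drift is small. In the calibration of HHS, the long-memory part of $\operatorname{var}(R_k)$ overtakes the noise part only when $K^{2d}$ exceeds about $1250$. Theorem 4.4 should therefore not be expected to describe their simulations at short horizons.

## 6 Conclusion

For every diverging horizon that is negligible relative to the sample, the modified test has the correct asymptotic size under finite variance alone, and its critical value is universal. Heavy tails affect its power rather than its size, and they limit how fast the horizon may grow. Under long memory and lighter tails, the error in the sample correlation has two sources, and the growth of the horizon decides which one dominates.

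# Appendix

## A Proofs

The letter $C$ denotes a constant that does not depend on $T$ or $H$. A *daily series* $x_t$ is a fixed function of the marks on day $t$. We write
$$x_k^\pm=\sum_{t\in I_k^\pm}(x_t-Ex_0),$$
and use the same notation for other stationary sequences. Both $\hat C$ and the seminorm $S$ ignore additive constants. Put
$$\sigma_K=c^{d-1/2}K^{d+1/2},\qquad \xi_k=\frac{B(cm(k+H))-B(cmk)}{(cK)^{d+1/2}},\qquad \eta_T=\frac{B(cn)}{(cn)^{d+1/2}} .$$
Then $E\xi_k\xi_{k'}=\gamma((k-k')/H)$. For jointly Gaussian $G,G'$ we often use
$$\begin{aligned}\operatorname{cov}(\exp G,\exp G')&=E[\exp G]\,E[\exp G']\,\{\exp(\operatorname{cov}(G,G'))-1\},\\ \operatorname{cov}(\exp G,G')&=E[\exp G]\operatorname{cov}(G,G').\end{aligned}\tag{A.1}$$

Call $F_1,\dots,F_T$ *local* if $F_k$ is a function of the marked points in $(km-3K,km+3K]$ and of the increments of $B$ in $J_k=[c(km-4K),c(km+4K)]$. Let $\Pi$ be the orthogonal projection onto the closed linear span of $B$.

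**Lemma A.1.** *Let $F_1,\dots,F_T$ be local.*

*(i) If they are uniformly integrable over $k$ and $T$, then $T^{-1}\sum_k(F_k-EF_k)\to0$ in $L^1$.*

*(ii) If $d>0$ and $\|F_k\|_2\le\delta$ for all $k$, then*
$$\operatorname{var}\Big(\frac1T\sum_kF_k\Big)\le C\delta^2\tau^{2d-1},\qquad \operatorname{var}\Big(\frac1T\sum_k(F_k-\Pi F_k)\Big)\le C\delta^2v_T^2 .$$

*Proof.* Let $d>0$. By Norros and Saksman (2009, Theorem 4 in the arXiv version), the largest correlation between the closed spans of the increments of $B$ on $(0,1)$ and on $(x,x+1)$ is $O(x^{2d-1})$. By self-similarity, the corresponding correlation for $J_k$ and $J_{k'}$ satisfies $\varrho\le C(1+|k-k'|/H)^{2d-1}$.

If two Gaussian spaces have largest correlation $\varrho$, then elements of their $i$th Wiener chaoses have correlation at most $\varrho^i$, and chaoses of different orders are orthogonal (Janson, 1997, Chapter 4).

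For $K\ge1/c$, the variable $E[F_k|B]$ depends only on the increments in $J_k$, and its first chaos component is $\Pi F_k$. If $|k-k'|>8H$, then $F_k$ and $F_{k'}$ are independent given $B$. Hence their covariance is at most $\varrho\delta^2$ in absolute value, and at most $\varrho^2\delta^2$ after the projections are removed. For $|k-k'|\le8H$ both covariances are bounded by $\delta^2$. Summing proves (ii).

If $d=0$, variables more than $8H$ apart are independent, so the variance of the average is at most $C\delta^2/\tau$. Part (i) now follows for every $d$ by truncation. ∎

Let $d>0$ and $i,j\in\{1,2\}$. The variable $\Lambda_t^j$ is the integral over $[0,1]^j$ of $\exp(G_t-j/2)$, where $G_t=Z(t-x_1)+\dots+Z(t-x_j)$. Uniformly for bounded $x$, we have $\gamma_Z(t+x)=\gamma_Z(t)+O(|t|^{2d-2})$, and this error is $o(\gamma_Z(t)^2)$. So (A.1) gives
$$\operatorname{cov}(\Lambda_0^i,\Lambda_t^j)=\omega_i\omega_j\left\{ij\,\gamma_Z(t)+\tfrac12(ij)^2\gamma_Z(t)^2\right\}+o(\gamma_Z(t)^2),\qquad|t|\to\infty. \tag{A.2}$$
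The next lemma is a form of the reduction principle of Taqqu (1975).

**Lemma A.2.** *Let $d>0$. Let $x$ be a daily series with $Ex_0^2<\infty$ and $E[x_t|B]=\alpha_1\Lambda_t+\alpha_2\Lambda_t^2$, and put $\alpha=\alpha_1+2\omega_2\alpha_2$. Then $x_k^+/\sigma_K-\alpha\xi_k$ and $x_k^-/\sigma_K-\alpha\xi_{k-H}$ tend to $0$ in $L^2$, uniformly in $k$. If $Ex_0^4<\infty$, they also tend to $0$ in $L^4$.*

*Proof.* By conditional independence, a sum of $K$ terms $x_t-E[x_t|B]$ is $O(\sqrt K)=o(\sigma_K)$ in the relevant norm. The $g$ skipped days are negligible. It remains to treat $\Lambda_t^j$ for $j=1,2$.

Put $z_t=c^{-1}\{B(ct)-B(ct-c)\}$, so that $\sigma_K\xi_0=z_1+\dots+z_K$. Both $\operatorname{cov}(z_0,z_t)$ and $\operatorname{cov}(Z(x),z_t)$ equal $\gamma_Z(t)+O(|t|^{2d-2})$ for bounded $x$. By (A.1) and (A.2), the autocovariance of $\Lambda_t^j-j\omega_jz_t$ is $o(|t|^{2d-1})$. Its centered sums are therefore $o(\sigma_K)$ in $L^2$.

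For $L^4$, by interpolation it suffices to show that $\|\sum_{t=1}^K(\Lambda_t^j-\omega_j)\|_6\le C\sigma_K$. The sequence $G_t$ above has covariances between $0$ and $\min\{4,C(1+|t|)^{2d-1}\}$. So for $i\ge1$, the $i$th chaos component of $\sum_{t=1}^K\exp G_t$ has variance at most $C4^i\sigma_K^2/i!$. On that chaos, $\|\cdot\|_6\le5^{i/2}\|\cdot\|_2$ (Janson, 1997, Theorem 5.10). Sum over $i$ and integrate over $[0,1]^j$. ∎

### Proof of Proposition 3.1

Put $D_t=\Lambda_t^2/(2\omega_2)-\Lambda_t$. By (2.1), $E[r_t|B]=a\Lambda_t$ and $E[r_t^2|B]=b(\Lambda_t+pD_t)$. The $j$th conditional cumulant of $r_t$ is $\mu_ju\Lambda_t$, so
$$\chi_1:=\frac{E\operatorname{var}(r_0|B)}{a^2}=\frac{\mu_2}{\mu^2u},\qquad \chi_2:=\frac{E\operatorname{var}(r_0^2|B)}{b^2}=\frac{\mu_4u+(4\mu\mu_3+2\mu_2^2)\omega_2u^2+4\mu^2\mu_2\omega_3u^3}{b^2}.$$
Thus $\rho_H=\Omega_{12}/\sqrt{\Omega_{11}\Omega_{22}}$, where
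$$\begin{gathered}\Omega_{11}=\operatorname{var}(\Lambda_0^+)+(K-g)\chi_1,\qquad \Omega_{22}=\operatorname{var}(\Lambda_0^-+pD_0^-)+K\chi_2,\\ \Omega_{12}=\operatorname{cov}(\Lambda_0^+,\Lambda_0^-+pD_0^-).\end{gathered}$$
By (A.2), $\operatorname{cov}(\Lambda_0,\Lambda_t)=\operatorname{cov}(z_0,z_t)+O(|t|^{4d-2})$, and
$$\operatorname{cov}(\Lambda_t,D_0)\sim\operatorname{cov}(D_t,D_0)\sim\tfrac12d^2(2d+1)^2|ct|^{4d-2}. \tag{A.3}$$
Since $K\sum_{t=1}^{2K}t^{4d-2}\asymp\sigma_K^2\ell_K$, we obtain $\sigma_K^{-2}(\Omega_{11},\Omega_{22},\Omega_{12})=(1,1,\rho)+O(\ell_K)$. Hence $\rho_H=\rho+O(\ell_K)$.

Let a dot denote $\lambda\,\partial/\partial\lambda$. The law of $(\Lambda,D)$ does not depend on $\lambda$, while $\dot p=p(1-p)$ and $\dot\chi_1=-\chi_1$. Therefore
$$\dot\rho_H=\frac{\dot p\operatorname{cov}(\Lambda_0^+,D_0^-)}{\sqrt{\Omega_{11}\Omega_{22}}}+\frac{\rho_H}2\left\{\frac{(K-g)\chi_1}{\Omega_{11}}-\frac{2\dot p\operatorname{cov}(\Lambda_0^-+pD_0^-,D_0^-)+K\dot\chi_2}{\Omega_{22}}\right\}.$$
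We evaluate the two covariances in this formula using (A.3).

If $d<1/4$, the sequences in (A.3) are summable. The first covariance is then $o(K)$, and
$$\beta=\tfrac12\rho\,c^{1-2d}\Big\{\chi_1-\dot\chi_2-2p(1-p)\sum_{t\in\mathbb Z}\operatorname{cov}(\Lambda_t+pD_t,D_0)\Big\}. \tag{A.4}$$
This is a rational function of $u$ that tends to $+\infty$ as $u\to0$, so it has finitely many zeros.

If $d=1/4$, the first covariance is $O(K)$ and the second is asymptotic to $\frac9{64}c^{-1}(1+p)K\log K$. This gives (ii).

If $d>1/4$, the two covariances are asymptotic to $(2^{4d-1}-1)c'K^{4d}$ and $(1+p)c'K^{4d}$, where $c'=d(2d+1)^2c^{4d-2}/\{4(4d-1)\}$. This gives (iii), and the sign follows from $4d-1<2d$. ∎

**Lemma A.3.** *Let $d=0$. Let $x,y$ be square integrable daily series with long-run variances $A_x,A_y$, and suppose that $Ex_t^2y_0^2<\infty$ for $t\ge1$. Put $\Gamma_{xy}=\sum_{g<t\le h}(t-g)\operatorname{cov}(x_t,y_0)$. Then $S^2(x^+)/K\to A_x$ and $S^2(y^-)/K\to A_y$ in probability, and*
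$$\sqrt\tau\,\{\hat C(x^+,y^-)-\Gamma_{xy}\}/K\Rightarrow N(0,\tfrac23A_xA_y).$$

*Proof.* Center both series. By the functional central limit theorem for $h$-dependent sequences, their partial sums on the time scale $K$, divided by $\sqrt K$, converge to a bivariate Brownian motion. Second moments converge too, so $(x_k^+)^2/K$ and $(y_k^-)^2/K$ are uniformly integrable.

Each day lies in at most $H$ windows of each kind, so the sample means of $x^+$ and $y^-$ are $O_P(H/\sqrt T)$. Their squares and their product are $o_P(K/\sqrt\tau)$ and may be ignored. Lemma A.1(i) now gives the limits of the sample variances.

Suppose first that $g\ge h$, and put $P_k=x_k^+y_k^-/K$. The two factors are independent. Hence $EP_k=0$ and the $P_k^2$ are uniformly integrable. If $j/H\to s\ge0$, weak convergence and uniform integrability give
$$EP_0P_j\to A_xA_y(1-s)_+^2 .$$
Indeed, the limit is the mean of a product of four Brownian increments. The increment of the $y$-component over $(-1,0)$ is uncorrelated with both increments of the $x$-component, so only one pairing contributes.

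For large $H$, $P_0$ and $P_j$ are independent if $j>3H$. By bounded convergence, $\operatorname{var}(\sum_kP_k)\sim\frac23A_xA_yTH$. We may assume $A_xA_y>0$, since otherwise this already proves the claim.

Split $\mathcal K$ into consecutive blocks of length $H$, the last possibly shorter. Let $Y_i$ be the sum of $P_k/H$ over block $i$. There are about $\tau$ such variables. They are 3-dependent, their squares are uniformly integrable by convexity, and the variance of their sum is of order $\tau$. So Lindeberg's condition holds. For centered arrays with a fixed dependence range, that condition implies asymptotic normality of the standardized sum (Orey, 1958; Janson, 2021, Theorem 1.1). This proves the case $g\ge h$.

If $g<h$, we must add $\sum_kx'_ky_k^-$ to the sum of products with gap $h$, where $x'_k=\sum_{t=km+g+1}^{km+h}x_t$. Write $y_k^-=y'_k+y''_k$, where $y'_k$ contains the last $h$ days. The sequence $x'_ky'_k$ is stationary, finitely dependent and square integrable, with mean $\Gamma_{xy}$. The variables $x'_ky''_k$ are centered, have variance $O(H)$, and are uncorrelated at lags above $2h$. So the added sum is $M\Gamma_{xy}+O_P(\sqrt{TH})$. After normalization the error is $O_P(1/H)$. ∎

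The next two lemmas handle heavy tails.

**Lemma A.4.** *Let $(x_l,y_l)_{l\le\nu}$ be exchangeable, with $\nu\ge2$, $\sum y_l=0$ and $\sum y_l^2\le\nu$. Put $U^2=\max\{(\sum x_l)^2,\sum x_l^2\}$. For nonrandom coefficients and a universal constant $C$,*
$$E\Big(\sum_lc_ly_l\Big)^2\le2\sum_lc_l^2,\qquad E\Big(\sum_{l\ne l'}c_{ll'}x_ly_{l'}\Big)^2\le\frac{C\,EU^2}{\nu}\sum_{l\ne l'}c_{ll'}^2 .$$

*Proof.* The first bound follows from $Ey_1^2\le1$ and $Ey_1y_2=-Ey_1^2/(\nu-1)$.

For the second, consider a term $E\,x_ly_{l'}x_iy_{i'}$ whose indices take $j\in\{2,3,4\}$ distinct values. By exchangeability, it equals the expected average over all assignments of $j$ distinct values to this pattern. There are at least $(\nu/j)^j$ assignments.

By inclusion and exclusion, the sum over assignments is a fixed linear combination of products of power sums $\sum_lx_l^\alpha y_l^{\alpha'}$. Each product has total degree two in $x$ and two in $y$. Each power sum is at most $U^\alpha\nu^{\alpha'/2}$ in absolute value. The term is therefore bounded by $C\nu^{1-j}EU^2$.

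A given pair $(l,l')$ occurs in at most $C\nu^{j-2}$ such terms. Conclude using $2|c_{ll'}c_{ii'}|\le c_{ll'}^2+c_{ii'}^2$. ∎

Number the transactions in $(0,n]$ by $l=1,\dots,\nu$. Let $j(l)$ be the month of transaction $l$, and let $\mathcal N_j$ be the number of transactions in month $j$. By Lemma A.1, $\nu/n\to u$ in probability.

Fix $L$ with $P(|e|<L)>0$, and put $\zeta_l=(\mu+e_l)^2\mathbf 1\{|e_l|\ge L\}$. Let $\bar\zeta$ and $s^2=\nu^{-1}\sum(\zeta_l-\bar\zeta)^2$ be the sample mean and variance, both zero if $\nu=0$. Put $y_l=(\zeta_l-\bar\zeta)/s$, with $y_l=0$ if $s=0$.

Let $q_t$ be $r_t^2$ minus the sum of the $\zeta_l$ on day $t$. It consists of bounded squares and products of distinct marks, so $E[q_t^2|N]\le C(\Delta N_t)^4$. Up to a term that does not depend on $k$,
$$V_k=V_k^\circ+sW_k,\qquad V_k^\circ=q_k^-+\bar\zeta\,\Delta N_k^-,\qquad W_k=\sum_{l:\ k-H<j(l)\le k}y_l . \tag{A.5}$$
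Let $\sigma_R^2=\operatorname{var}R_k$. It is asymptotic to $A_1K$ if $d=0$, and to $a^2\sigma_K^2$ if $d>0$.

**Lemma A.5.** *For every $d\in[0,1/2)$, we have $S^2(W)=uK(\mathbf 1\{s>0\}+o_P(1))$. On an enlarged probability space,*
$$\frac{\sqrt\tau\,\hat C(R,W)}{\sigma_R\sqrt{uK}}=\varsigma_d\,\eta_T^*\,\mathbf 1\{s>0\}+\epsilon_T+o_P(1), \tag{A.6}$$
*where $\eta_T^*$ is standard normal and independent of $s$. If $d>0$, then $\|\epsilon_T\|_2\to0$. If $d=0$, then $\lim_{L\to\infty}\limsup_T\|\epsilon_T\|_2=0$.*

*Proof. Step 1: the sample variance.* Let $c_{ij}$ count the $k\in\mathcal K$ with $i,j\in(k-H,k]$. Then $c_{ij}\le H\mathbf 1\{|i-j|<H\}$. Also $c_{jj}=H$ for the *interior* months $H<j\le T-2H$. Apply Lemma A.4 given $N$, with $x=y$. Since $E\mathcal N_i\mathcal N_j\le C$ and $E[y_l^2|N]\le1$, we get $\bar W=O_P(H/\sqrt T)$ and
$$\sum_kW_k^2=H\nu\,\mathbf 1\{s>0\}+O_P(H^2)+O_P(\sqrt{TH^3}).$$
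The two errors come from the boundary months and the off-diagonal terms. This proves the first claim. By Lemma A.1(i), the sample mean of $r^+$ is $o_P(\sigma_R)$. So in (A.6) we may replace $\hat C(R,W)$ by $M^{-1}\sum_kr_k^+W_k$.

*Step 2: removing the large shocks from the returns.* Let $e'_l=e_l$ if $|e_l|<L$. Otherwise let $e'_l$ be an independent draw from the law of $e$ given $|e|<L$. Then $e'_l$ is independent of $\zeta_l$. Put $e''_l=e'_l-Ee'_l$. We have
$$\delta_L:=\|e_l-e''_l\|_2\le2\|e\mathbf 1\{|e|\ge L\}\|_2\to0\qquad(L\to\infty).$$
Regard $e''_l$ as an additional mark, and let $\tilde r$ be the returns built from $\mu+e''_l$. Then
$$\sum_k(r_k^+-\tilde r_k^+)W_k=\sum_{l\ne l'}c'_{ll'}(e_l-e''_l)\,y_{l'},$$
where the weights depend only on $N$ and satisfy $0\le c'_{ll'}\le H\mathbf 1\{0<j(l)-j(l')<2H\}$. By Lemma A.4, this sum has $L^2$ norm at most $C\delta_L\sqrt{TH^3}$. Its contribution to (A.6) has norm at most $C\delta_L\sqrt H/\sigma_R$, with $C$ free of $L$. We include it in $\epsilon_T$. What remains is
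$$\frac TM\frac1{\sqrt{un}}\sum_ly_lG_{j(l)},\qquad G_j=\frac1{H\sigma_R}\sum_{k\in\mathcal K,\ j\le k<j+H}\tilde r_k^+ . \tag{A.7}$$

*Step 3: the empirical law of the $G_{j(l)}$.* The new marks are bounded. So the $G_j$ are bounded in $L^4$, by $h$-dependence if $d=0$ and by Lemma A.2 if $d>0$. Let $f$ be bounded and Lipschitz, or let $f(x)=x^2$. Let $X$ be standard normal. We claim that, uniformly over interior $j$,
$$E[\mathcal N_jf(G_j)]\to um\,Ef(\varsigma X) \tag{A.8}$$
for a constant $\varsigma$.

If $d=0$, delete the first $h$ days after month $j$ from $G_j$. This changes it by $o(1)$ in $L^4$ and makes it independent of $\mathcal N_j$. The functional central limit theorem gives (A.8) with $\varsigma^2=\varsigma_0^2A_{\tilde r}/A_1$. Since $r-\tilde r$ is white noise with variance $u\delta_L^2$, we have $|\varsigma-\varsigma_0|\le C\delta_L$ with $C$ free of $L$.

If $d>0$, Lemma A.2 lets us replace $G_j$ by the Gaussian variable $G'_j=H^{-1}\sum_{k=j}^{j+H-1}\xi_k$, whose variance tends to $\varsigma_d^2$. The Gaussian change of measure formula gives
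$$E[\mathcal N_jf(G'_j)]=u\int_{(j-1)m}^{jm}Ef\big(G'_j+\operatorname{cov}(Z(x),G'_j)\big)\,dx .$$
The covariance is $O(K^{d-1/2})$, so (A.8) holds with $\varsigma=\varsigma_d$.

The variables $\mathcal N_jf(G_j)$ are local and bounded in $L^{3/2}$. By Lemma A.1(i), $\nu^{-1}\sum_lf(G_{j(l)})\to Ef(\varsigma X)$ in probability. Weak convergence together with convergence of second moments is equivalent to convergence in the quadratic Wasserstein distance. So the empirical law of the $G_{j(l)}$ converges in probability to $N(0,\varsigma^2)$ in that distance.

*Step 4: coupling by ranks.* This step uses an idea of Hájek (1961). Let $X_1,X_2,\dots$ be i.i.d. standard normal variables, independent of everything else. Choose a permutation $\pi$ of $\{1,\dots,\nu\}$ such that the $X_{\pi(l)}$ are ordered like the $G_{j(l)}$, with ties broken by index. Then $\nu^{-1}\sum_l(G_{j(l)}-\varsigma X_{\pi(l)})^2$ is the squared Wasserstein distance between two empirical laws with the same limit. It therefore tends to $0$ in probability.

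Given $(N,e'',X)$, the $\zeta_l$ are still i.i.d. The first bound of Lemma A.4 gives
$$\nu^{-1/2}\sum_ly_l\,(G_{j(l)}-\varsigma X_{\pi(l)})=o_P(1).$$
Put $\eta_T^*=\nu^{-1/2}\sum_ly_lX_{\pi(l)}$ if $s>0$, and $\eta_T^*=X_1$ otherwise. By the same conditioning, the law of $(s,\eta_T^*)$ is unchanged if $\pi$ is replaced by the identity. After that replacement, $\eta_T^*$ is standard normal given $(N,\zeta)$, because $\sum y_l^2=\nu$ when $s>0$. So $\eta_T^*$ is standard normal and independent of $s$.

Thus (A.7) equals $\varsigma\eta_T^*\mathbf 1\{s>0\}+o_P(1)$. Finally, include $(\varsigma-\varsigma_d)\eta_T^*\mathbf 1\{s>0\}$ in $\epsilon_T$. ∎

### Proof of Theorem 4.1

Lemma A.3 applies with $x=r$ and $y=q$ or $y=\Delta N$, and also with $y=r^2$ if $Ee^4<\infty$. Indeed, given $N$, different days are independent, and their second moments are bounded by polynomials in the counts.

If $Ee^4<\infty$, the lemma gives $S(R)S(V)/K\to\sqrt{A_1A_2}$ in probability and
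$$\sqrt\tau\,\hat\rho-\frac{\sqrt\tau\,\Gamma}{S(R)S(V)}\Rightarrow N(0,\tfrac23),$$
with $\Gamma=0$ if $g\ge h$. Moreover $\sqrt\tau/K=m^{-1}\sqrt{T/H^3}$. For $1\le t\le h$, (2.1) and (A.1) show that $\operatorname{cov}(r_t,r_0^2)>0$, because $\gamma_Z>0$ on $(-1/c,1/c)$ and $h-1<1/c$. Both parts of the theorem follow in this case.

Now let $Ee^4=\infty$ and fix $L$. Then $\bar\zeta\to E\zeta_1<\infty$ and $s\to\infty$ in probability. Under either condition in (i), Lemma A.3 gives $S(V^\circ)=O_P(\sqrt K)$ and $\sqrt\tau\,\hat C(R,V^\circ)=O_P(K)$. It also gives $S(R)/\sigma_R\to1$. By (A.5) and Lemma A.5, $S(V)=s\sqrt{uK}(1+o_P(1))$ and
$$\sqrt\tau\,\hat\rho=\sqrt{2/3}\;\eta_T^*+\epsilon_T+o_P(1).$$
The left side does not depend on $L$. Let $T\to\infty$ and then $L\to\infty$. ∎

### Proof of Theorem 4.2

Fix $L$. We have $E[q_t|B]=(\mu_2-E\zeta_1)u\Lambda_t+\mu^2u^2\Lambda_t^2$ and $E[\Delta N_t|B]=u\Lambda_t$. Also $\bar\zeta\to E\zeta_1$ in probability. By Lemma A.2, $S(R/\sigma_K-a\xi)$ and $S(V^\circ/\sigma_K-b\xi_{\cdot-H})$ are $o_P(1)$. Applying Lemma A.1(i) to the $\xi_k$ and their products, we obtain, in probability,
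$$S(R)/\sigma_K\to a,\qquad S(V^\circ)/\sigma_K\to b,\qquad \hat C(R,V^\circ)/\sigma_K^2\to ab\rho .$$
If $Ee^4<\infty$, then $\Delta_T\le CH^{1-2d}/T\to0$ and $sS(W)=O_P(\sqrt K)=o_P(\sigma_K)$. This proves (iii).

In general, put $\vartheta_T=s\sqrt{uK}/(b\sigma_K\sqrt\tau)$. By (A.5) and Lemma A.5,
$$\sqrt\tau\,\hat\rho=\frac{\hat C(R,V)/(ab\sigma_K^2)}{S(R)S(V)/(ab\sigma_K^2\sqrt\tau)}=\frac{\rho+o_P(1)+\vartheta_T(\varsigma_d\eta_T^*+o_P(1))}{\vartheta_T(1+o_P(1))+O_P(\tau^{-1/2})}, \tag{A.9}$$
and the denominator is nonnegative.

We next relate $\vartheta_T$ to $\Delta_T$. Put $Y_T=H^{1-2d}T^{-2}\sum_{l\le\nu}e_l^4$. The variable $\vartheta_T^2$ is a constant multiple of $s^2H^{1-2d}/T$. Also $C^{-1}e_l^4-C\le\zeta_l^2\le Ce_l^4+C$ and $\bar\zeta=O_P(1)$. So, with probability tending to one,
$$C^{-1}Y_T-o_P(1)\le\vartheta_T^2\le CY_T+o_P(1).$$
Since $\frac12\min(1,x)\le1-\exp(-x)\le\min(1,x)$ for $x\ge0$, we have $E\exp(-Y_T)=E(1-\delta)^\nu$ for some $\delta\in[\Delta_T/(2T),\Delta_T/T]$. Recall that $\nu/T\to um$. It follows that $\vartheta_T\to0$ in probability if and only if $\Delta_T\to0$, and that $\vartheta_T\to\infty$ in probability if $\Delta_T\to\infty$. Now (A.9) gives (ii) and the "if" part of (i).

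If $\Delta_T\not\to0$, there are $\varepsilon>0$ and a subsequence along which $P(\vartheta_T>\varepsilon)\ge\varepsilon$. On this event, $\sqrt\tau\,\hat\rho\le\rho/\varepsilon+\varsigma_d\eta_T^*+o_P(1)$. Since $\eta_T^*$ is standard normal and independent of $\vartheta_T$, the probability that $\sqrt\tau\,\hat\rho\le z$ has a positive lower limit along the subsequence. ∎

Two more lemmas are needed for Theorem 4.4. Put $\xi_{1k}=\xi_k$, $\xi_{2k}=\xi_{k-H}$, and
$$Q_{ij}=\frac1M\sum_{k\in\mathcal K}(\xi_{ik}\xi_{jk}-E\xi_{ik}\xi_{jk}),\qquad Q_T=Q_{12}-\frac\rho2(Q_{11}+Q_{22}).$$
By Lemma A.1(ii), $Q_{ij}=O_P(v_T)$.

**Lemma A.6.** *If $d>0$, then $\big(\eta_T,\ v_T^{-1}\{Q_T-(1-\rho)\tau^{2d-1}\eta_T^2\}\big)\Rightarrow(\eta,\Xi)$.*

*Proof.* First let $d\le1/4$, so that $\tau^{2d-1}=o(v_T)$. The summands of $Q_T$ have autocovariance $\psi(j/H)$ at lag $j$. With $\gamma_\pm(x)=\gamma(x\pm1)$,
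$$\psi=(1+\rho^2)\gamma^2+\gamma_+\gamma_--2\rho\gamma(\gamma_++\gamma_-)+\tfrac12\rho^2(\gamma_+^2+\gamma_-^2).$$
The function $\psi$ is continuous and is asymptotic to $2(1-\rho)^2\gamma^2$ at infinity. If $d<1/4$, it follows that
$$\tau\operatorname{var}Q_T\to\int_{\mathbb R}\psi=\tfrac12\int_{\mathbb R}(\gamma_++\gamma_--2\rho\gamma)^2 .$$
If $d=1/4$, then $\gamma(x)^2\sim9/(64|x|)$. In both cases $v_T^{-2}\operatorname{var}Q_T\to\operatorname{var}\Xi$.

Diagonalize to write $Q_T/v_T=\sum\alpha_i(X_i^2-1)$ and $\eta_T=\sum b_iX_i$, where the $X_i$ are i.i.d. standard normal and $\sum b_i^2=1$. The matrix of the quadratic form $Q_T$ has norm at most $2/M$. The covariance matrix of the $\xi_k$ has norm at most $\sum_{|j|<T}\gamma(j/H)\le CH\tau^{2d}$. So $\max|\alpha_i|\le C\tau^{2d-1}/v_T\to0$. The joint characteristic function of $(Q_T/v_T,\eta_T)$ at $(x,y)$ is
$$\prod_i(1-2\mathrm ix\alpha_i)^{-1/2}\exp\Big\{-\mathrm ix\alpha_i-\frac{y^2b_i^2}{2(1-2\mathrm ix\alpha_i)}\Big\}\to\exp\Big\{-\frac{x^2\operatorname{var}\Xi+y^2}2\Big\}.$$

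Now let $d>1/4$, so that $v_T=\tau^{2d-1}$. Put $B_\varepsilon(x)=\{B(x+\varepsilon)-B(x)\}/\varepsilon$. By self-similarity we may take $\eta_T=B(1)$ and $\xi_k=\tau^{d-1/2}B_\varepsilon(k/T)$, with $\varepsilon=1/\tau$. Each $Q_{ij}/v_T$ is then, up to a factor tending to one, a Riemann sum of centered products $B_\varepsilon(x')B_\varepsilon(x'')$. The points $x',x''$ lie within $2\varepsilon$ of the integration variable, whose range increases to $(0,1)$. The sums in (4.1) have the same form with $\varepsilon=1/j$.

The covariance $EB_\varepsilon(x)B_{\varepsilon'}(y)$ is the average of $d(2d+1)|x'-y'|^{2d-1}$ over $[x,x+\varepsilon]\times[y,y+\varepsilon']$. It is therefore at most $C(|x-y|+\varepsilon+\varepsilon')^{2d-1}$. By dominated convergence, the covariance of any two of these Riemann sums tends to
$$2d^2(2d+1)^2\int_0^1\!\!\int_0^1|x-y|^{4d-2}\,dx\,dy<\infty\qquad(\varepsilon,\varepsilon'\to0).$$
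So all of them converge in $L^2$ to one limit, $\mathcal R$. Hence $Q_T/v_T\to(1-\rho)\mathcal R$. ∎

Put $U_{1k}=(R_k-ER_k)/(a\sigma_K)$, $U_{2k}=(V_k-EV_k)/(b\sigma_K)$ and $\Sigma_{ij}=EU_{ik}U_{jk}$. Let $\theta_{ij}$ be the derivative of $\operatorname{cov}(U_{ik},U_{jk})$ with respect to $\log\lambda$, with the normalizing constants $a$ and $b$ held fixed.

**Lemma A.7.** *If $d>0$ and $Ee^8<\infty$, then $\theta_{ij}=O(1)$ and*
$$\hat C(U_i,U_j)-\Sigma_{ij}=\theta_{ij}(cn)^{d-1/2}\eta_T+Q_{ij}-\tau^{2d-1}\eta_T^2+o_P(v_T).$$

*Proof. Step 1: reduction to a projection.* By Lemma A.2, $\|U_{ik}-\xi_{ik}\|_4\to0$. Telescoping gives $\bar\xi_i=(H/M)\{\tau^{d+1/2}\eta_T+O_P(1)\}$, and Lemma A.1(ii) gives $\bar U_i-\bar\xi_i=o_P(\tau^{d-1/2})$. Since $\tau^{2d-1}=O(v_T)$,
$$\bar U_i\bar U_j=\tau^{2d-1}\eta_T^2+o_P(v_T).$$
The local variables $F_k=U_{ik}U_{jk}-\xi_{ik}\xi_{jk}$ tend to $0$ in $L^2$, and $\Pi(\xi_{ik}\xi_{jk})=0$. By Lemma A.1(ii),
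$$\frac1M\sum_kU_{ik}U_{jk}-\Sigma_{ij}=Q_{ij}+\frac1M\sum_k\Pi(U_{ik}U_{jk})+o_P(v_T).$$

*Step 2: the projection of one product.* The variable $\hat U_i=E[U_{i0}|B]$ equals $\sigma_K^{-1}\sum_tP_i(\Lambda_t)$. Here the sum runs over the relevant window, and $P_i$ is a fixed polynomial with $EP_i(\Lambda_t)=0$. By conditional independence,
$$\Psi(\Lambda):=E[U_{i0}U_{j0}|B]=\hat U_i\hat U_j+\sigma_K^{-2}\sum_tP_{ij}(\Lambda_t)$$
for a fixed polynomial $P_{ij}$, which is zero if $i\ne j$. Apply the second identity in (A.1) to each monomial of $\Psi$. This gives
$$\Pi(U_{i0}U_{j0})=\int\phi(x)Z(x)\,dx,\qquad \phi(x)=E\Big[\exp(Z(x)-\tfrac12)\,\frac{\partial\Psi}{\partial\Lambda_{\lceil x\rceil}}\Big],$$
where $\phi$ vanishes outside $(-K,K]$.

Let $t=\lceil x\rceil$. By (A.1), the covariance of $\exp(Z(x))P_i'(\Lambda_t)$ and $P_j(\Lambda_{t'})$ is $O((1+|t-t'|)^{2d-1})$. Hence $|\phi|\le C\sigma_K^{-2}K^{2d}\le C/K$. Moreover,
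$$\int\phi=\sum_tE\Big[\Lambda_t\frac{\partial\Psi}{\partial\Lambda_t}\Big]=\frac{d}{dz}E\Psi(\exp(z)\Lambda)\Big|_{z=0}=\theta_{ij}.$$
For the last equality, $E\Psi(\exp(z)\Lambda)$ is the mean of $U_{i0}U_{j0}$ under the parameter $\lambda\exp(z)$, with centering and scaling held fixed. It differs from the covariance by a product of two means, which is $O(z^2)$. In particular, $\theta_{ij}=O(1)$.

*Step 3: averaging the projections.* By stationarity,
$$\frac1M\sum_k\Pi(U_{ik}U_{jk})=\frac1M\int_0^n\phi_T(x)Z(x)\,dx,\qquad \phi_T(x)=\sum_{k\in\mathcal K}\phi(x-km).$$
Let $\phi_\infty$ be the same sum over all $k\in\mathbb Z$. Both functions are uniformly bounded, and they agree on $[3K,n-3K]$. Replacing $\phi_T$ by $\phi_\infty$ therefore costs $O_P(K^{d+1/2}/T)$.

The function $\phi_\infty-\theta_{ij}/m$ is bounded, has period $m$, and has mean zero over a period. Its integrals against $Z$ over months $k$ and $k'$ thus have covariance $O((1+|k-k'|)^{2d-2})$, which is summable. So replacing $\phi_\infty$ by $\theta_{ij}/m$ costs $O_P(T^{-1/2})$.

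Finally, $\int_0^nZ=c^{-1}B(cn)+O_P(1)$. Hence
$$\frac{\theta_{ij}}{mM}\int_0^nZ=\theta_{ij}(cn)^{d-1/2}\eta_T+O_P(T^{-1}+HT^{d-3/2}).$$
All the errors in this step are $o_P(\tau^{-1/2})$, and so they are $o_P(v_T)$. ∎

### Proof of Theorem 4.4

Let $f(x_{11},x_{22},x_{12})=x_{12}/\sqrt{x_{11}x_{22}}$. Then $\rho_H=f(\Sigma)$, and $\hat\rho$ is the value of $f$ at the sample covariances $\hat C(U_i,U_j)$. By Lemma A.2, $\Sigma\to(1,1,\rho)$, so $\nabla f(\Sigma)\to(-\rho/2,-\rho/2,1)$. By the chain rule, $\nabla f(\Sigma)\cdot(\theta_{11},\theta_{22},\theta_{12})=\dot\rho_H$ exactly.

By Lemma A.7, the sample covariances differ from $\Sigma$ by $O_P(v_T+T^{d-1/2})$. The remainder in the first-order Taylor expansion of $f$ is thus $O_P(v_T^2+T^{2d-1})$. This is $o_P(v_T)$, because $T^{2d-1}=H^{2d-1}\tau^{2d-1}$. Therefore
$$\hat\rho-\rho_H=\dot\rho_H\,(cn)^{d-1/2}\eta_T+Q_T-(1-\rho)\tau^{2d-1}\eta_T^2+o_P(v_T).$$
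Proposition 3.1 and Lemma A.6 complete the proof. ∎
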